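# Approximating the Logarithmic Opinion Pool through the Equilibrium of an Arbitrary Securities Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman showed that when agents with constant risk aversion trade one security, or two disjoint ones, equilibrium prices form a *logarithmic opinion pool* of their beliefs. We determine how far this extends to arbitrary securities, beliefs, and smooth risk-averse utilities. If marginal utility satisfies two tail conditions, every equilibrium price is within a constant times $\Delta$ of the pool, where $\Delta$ is quadratic in the differences between beliefs. The constant does not depend on the number of agents, states, or securities. If either condition fails, prices can stay away from the pool while $\Delta$ tends to zero. We also characterize the utilities for which the unnormalized pool is a lower bound on every price. These include constant absolute risk aversion and constant relative risk aversion of at least one, and for them the best constant is one. Finally, we settle when a group with constant risk aversion trades like a single agent, and we extend the lower bound to a market in which such agents are strategic.

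## 1 MARKET-BASED BELIEF AGGREGATION

A market in bets turns many subjective probabilities into one vector of prices. To read those prices as a group belief, we need to know how they depend on the beliefs of the traders. Pennock and Wellman [1997] answered this for agents with constant absolute risk aversion (CARA) who trade one security or two disjoint securities. The price is then the *logarithmic opinion pool* (LogOP), a normalized geometric mean of the beliefs with weights proportional to risk tolerance. They left open the cases of other utilities, general collections of securities, and agents who are not competitive.

The extensions we know of keep strong restrictions. Either every state can be traded, or the agents have CARA and their beliefs belong to a model that matches the securities (see Section 5). Actual markets offer a few overlapping events to traders who disagree about correlations and whose risk aversion changes with wealth.

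Exact equality with the LogOP is too much to expect in such markets, so we ask for the size of the error. We measure it against the probability mass $\Delta$ that is lost in taking the geometric mean. Beliefs that differ by order $\varepsilon$ have $\Delta$ of order $\varepsilon^2$.

Our main result, Proposition 4, divides all smooth risk-averse utilities into two classes. For the first, the error is $O(\Delta)$ uniformly over all markets. For the second, the error need not even tend to zero with $\Delta$. Proposition 5 identifies the utilities for which a sharp one-sided bound holds, and contains Pennock and Wellman's formula as a case of equality.

Constant relative risk aversion $\gamma$ illustrates the division. When every agent has $\gamma\ge1$, no price in any market is more than $\Delta$ from the LogOP. For each $\gamma<1$, there are markets with arbitrarily small $\Delta$ in which everyone gives an event a probability below $0.01$ and its price exceeds $0.99$.

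## 2 MARKETS IN ARBITRARY EVENTS

Let $\Omega$ be a finite set of states and $W$ any collection of events. Each event in $W$ has a security that pays one dollar if the event occurs. Write $\phi(\omega)\in\{0,1\}^W$ for the payoffs in state $\omega$, and $S$ for the space of functions on $\Omega$ spanned by these payoffs and the constants. The market is *complete* if $S$ contains every function on $\Omega$. An event $A$ is *traded* if $1_A=a+\mathbf x\cdot\phi$ for some $a$ and $\mathbf x$. At security prices $\mathbf p$ its price is $p^A=a+\mathbf x\cdot\mathbf p$.

There are $N$ agents, about whom we assume the following.

1. Agent $i$ has a fixed belief $\Pr_i$, positive in every state.
2. Its utility $u_i$ for net gains is defined on an interval $(-b_i,\infty)$ with $0<b_i\le\infty$. It is three times continuously differentiable, with $u_i'>0>u_i''$.
3. Taking $\mathbf p$ as given, it chooses a portfolio $\mathbf x_i$ to maximize the expected utility of its gain $w_i=\mathbf x_i\cdot(\phi-\mathbf p)$, subject to $w_i>-b_i$.

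An *equilibrium* consists of prices and optimal portfolios with $\sum_i\mathbf x_i=0$. Our bounds apply to every equilibrium, and each counterexample exhibits one explicitly.

The weights come from risk aversion before any trade:

$$c_i=-\frac{u_i''(0)}{u_i'(0)},\qquad \alpha_i=\frac{1/c_i}{\sum_j1/c_j}.$$

Define

$$g(\omega)=\prod_i{\Pr}_i(\omega)^{\alpha_i},\qquad g(A)=\sum_{\omega\in A}g(\omega),\qquad Z=g(\Omega),\qquad \Delta=1-Z.$$

Thus $g$ is the unnormalized LogOP and $G=g/Z$ is the LogOP. Following West [1984], we treat $\Delta$ as a measure of *disagreement*.

Let $L=\sum_i\alpha_i\Pr_i$ be the linear pool. The inequality of arithmetic and geometric means gives $L\ge g$, so $0\le\Delta<1$ and $G\ge g$. Any distribution that dominates $g$ gives $A$ a probability in $[g(A),g(A)+\Delta]$. In particular,

$$|L(A)-G(A)|\le\Delta. \tag{1}$$

To see that $\Delta$ is of second order, suppose that $|\ln(\Pr_i/P)|\le\varepsilon$ for all $i$ and some distribution $P$. Writing KL for relative entropy, Jensen's inequality and Hoeffding's lemma give

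$$\Delta\le-\ln Z\le\sum_i\alpha_i\,\mathrm{KL}(P\,\|\,{\Pr}_i)\le\varepsilon^2/2.$$

A change of weights typically moves the pool by order $\varepsilon$. An error bound of order $\Delta$ therefore singles out the weights $\alpha_i$.

Section 3 develops the facts we need about one agent. Section 4 combines them with market clearing to obtain the results on prices. Section 5 compares these with earlier work, and Section 6 concludes.

## 3 DEMAND AND RISK AVERSION

We drop the subscript $i$ when discussing a single agent. Measure gains in units of risk tolerance, $z=cw$, and put

$$v(z)=\frac{u'(z/c)}{u'(0)},\qquad h(z)=\frac1{v(z)}.$$

Then $v$ is strictly decreasing, $v(0)=1$, and $v'(0)=-1$. In these units, market clearing gives

$$\sum_i\alpha_iz_i(\omega)=0\quad\text{for all }\omega. \tag{2}$$

### 3.1 OPTIMAL PORTFOLIOS

The *risk-neutral probability* of an agent with scaled gain $z$ is

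$$Q(\omega)=\Pr(\omega)\,v(z(\omega))/k,\qquad k=E_{\Pr}[v(z)].$$

The first-order conditions take the following familiar form.

**Proposition 1 (Risk-Neutral Pricing)** *(a) A feasible portfolio is optimal iff $E_Q[\phi]=\mathbf p$. In that case $E_Q[z]=0$, and $Q(A)=p^A$ for every traded $A$.*

*(b) Let there be one security for each state. Let $Q$ be a positive distribution, and let $z_1,\dots,z_N$ take values in the domains of $v_1,\dots,v_N$ and satisfy (2) and $E_Q[z_i]=0$. Then $Q$ is an equilibrium price vector for the beliefs $\Pr_i=Q\,h_i(z_i)/E_Q[h_i(z_i)]$.*

**Proof.** Expected utility is concave on the open convex set of feasible portfolios, and its gradient is $u'(0)k(E_Q[\phi]-\mathbf p)$. This gives (a). For (b), let agent $i$ hold $z_i(\omega)/c_i$ units of the security for $\omega$. These portfolios cost nothing and sum to zero, and each agent's risk-neutral probability is $Q$. □

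### 3.2 TWO CLASSES OF UTILITY

Call $u$ **tame** if both of the following hold:

- $\limsup_{y\to\infty}y\,u'(y)<\infty$;
- either $b<\infty$, or $\liminf_{y\to-\infty}\ln u'(y)/|y|>0$.

The first condition limits the appeal of a very large gain. The second requires that very large losses be infeasible or exponentially painful.

Call $u$ **moderate** if, throughout the domain of $h$,

$$1+z\le h(z)\le e^z. \tag{3}$$

The two extremes in (3) are logarithmic utility and CARA. Every moderate utility is tame. So is every utility whose absolute risk aversion is bounded below by a positive constant.

**Proposition 2 (Shape Constants)** *(a) For every $u$ there is a finite $\Lambda\ge0$ such that*

$$|v(z)-1+z|\le\Lambda\,z(1-v(z))\quad\text{for all }z. \tag{4}$$

*(b) If $u$ is tame, there is $\rho\in(0,1]$ such that*

$$v(z)\le\frac1{1+\rho z}\ \text{ for }z\ge0,\qquad v(z)\ge e^{-\rho z}\ \text{ for }z\le0. \tag{5}$$

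*(c) If the risk tolerance $T=-u'/u''$ satisfies $0\le T'\le1$, then $u$ is moderate.*

**Proof.** (a) The ratio $|v-1+z|/(z(1-v))$ is bounded near zero by Taylor's theorem. It is also at most $1/|z|+1/|1-v|$, which is bounded away from a neighborhood of zero because $v$ is strictly monotone.

(b) The functions $(h(z)-1)/z$ on $z>0$ and $\ln h(z)/z$ on $z<0$ are continuous and positive, and tend to one at zero. Each has a positive lower limit at the other end of its domain. This follows from tameness, together with the monotonicity of $h$ when $b<\infty$. Take $\rho$ to be a common positive lower bound.

(c) With $T$ and $T'$ evaluated at $z/c$, we have $(\ln h)''=-T'/(cT)^2$ and $h''=h(1-T')/(cT)^2$. So $\ln h$ is concave and $h$ is convex. Their tangents at zero give (3). □

For constant relative risk aversion, $u'(y)=(b+y)^{-\gamma}$ and $T'=1/\gamma$. This utility is moderate when $\gamma\ge1$, and it is not tame when $\gamma<1$. Its function $v$ does not depend on the wealth $b$, so neither do the constants.

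The next inequality is the main step toward the general bound. Its left side will measure one agent's contribution to the pricing error in one state. On the right, the first term will cancel in equilibrium and the second will sum to a multiple of $-\ln Z$. Let $\Phi(t)=t-1-\ln t$.

**Proposition 3 (Pointwise Error Bound)** *If $v$ satisfies (4) and (5), then for all $t>0$ and all $z$ in its domain,*

$$|t\,v(z)-t+z|\le(2\Lambda+1)\,z\,(1-t\,v(z))+\frac{8(1+\Lambda)^2}{\rho^2}\,\Phi(t).$$

**Proof.** Write $D=tv-t+z$, $Y=z(1-tv)$, and $\theta=4(1+\Lambda)/\rho^2$. It suffices to find $M,X\ge0$ with

$$Y\ge M-X,\qquad |D|\le\Lambda M+X,\qquad X\le M/2+\theta\Phi(t). \tag{6}$$

Indeed, these imply $M\le2Y+2\theta\Phi$, and hence

$$|D|\le(\Lambda+\tfrac12)M+\theta\Phi\le(2\Lambda+1)Y+2(1+\Lambda)\theta\Phi.$$

*Case $z\ge0$.* Put $d=1-v\in[0,1)$, $M=zd$, and $X=d|t-1|/\rho$. We have

$$Y=M-zv(t-1),\qquad D=(v-1+z)-d(t-1).$$

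Since (5) gives $\rho zv\le d$, these identities and (4) yield the first two parts of (6).

For the third, (4) gives $d\le(1+\Lambda)z$, so $d^2\le(1+\Lambda)M$. Let $r=|\sqrt t-1|$. Then $|t-1|\le2r+r^2$, and $\Phi(t)-r^2=2\Phi(\sqrt t)\ge0$. For any $\eta>0$,

$$d|t-1|\le2dr+r^2\le\eta d^2+(1+1/\eta)\Phi(t).$$

Taking $\eta=\rho/(2(1+\Lambda))$ gives $X\le M/2+3(1+\Lambda)\Phi(t)/\rho^2$.

*Case $z<0$.* Put $M=t|z|(v-1)$ and $X=|z||t-1|$. The first two parts of (6) follow from (4) and

$$Y=M+z(1-t),\qquad D=t(v-1+z)+z(1-t).$$

If $|t-1|\le t(v-1)/2$, then $X\le M/2$. Otherwise $v<1+2|t-1|/t$, and (5) gives $\rho|z|\le\ln v\le2\ln(1+|t-1|/t)$. Then $X\le4\Phi(t)/\rho$, provided that

$$|t-1|\ln(1+|t-1|/t)\le2\Phi(t).$$

For $t\ge1$, the left side is at most $(t-1)^2/t$, while $\Phi(t)=\int_1^t\frac{s-1}{s}\,ds\ge(t-1)^2/(2t)$. For $t<1$, the claim rearranges to the standard inequality $\ln(1/t)\ge2(1-t)/(1+t)$. □

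## 4 EQUILIBRIUM PRICES AND POOLED BELIEFS

### 4.1 GENERAL RISK AVERSION

We can now state the main result. In part (a) the agents may all have different utilities, with $\rho$ the smallest and $\Lambda$ the largest of their constants.

**Proposition 4 (Pooling Dichotomy)** *(a) Suppose the agents are tame, and that (4) and (5) hold for each of them. For any securities and any beliefs, every equilibrium satisfies*

$$|p^A-G(A)|\le\frac{10(1+\Lambda)^2}{\rho^2}\,\Delta\qquad\text{for every traded event }A.$$

*(b) Suppose $u$ is not tame. Then there are $\delta>0$ and a sequence of equilibria of complete markets, in which every agent has utility $u$, such that $\Delta\to0$ while $|p^A-G(A)|\ge\delta$ for some event $A$ in each market. If $u'$ takes every positive value, $\delta$ can be any number below one.*

**Proof.** (a) Let $t_i=\Pr_i/G$ and $C=8(1+\Lambda)^2/\rho^2$. We apply Proposition 3 to each pair $(t_i(\omega),z_i(\omega))$, multiply by $\alpha_iG(\omega)$, and sum over agents and states. By (2) and Proposition 1,

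$$\sum_i\alpha_iE_G\big[z_i(1-t_iv_i(z_i))\big]=E_G\Big[\sum_i\alpha_iz_i\Big]-\sum_i\alpha_ik_iE_{Q_i}[z_i]=0.$$

Since $E_G[t_i]=1$ and $\sum_i\alpha_i\ln t_i=\ln Z$, we also have $\sum_i\alpha_iE_G[\Phi(t_i)]=-\ln Z$.

Now consider the measure $R=\sum_i\alpha_ik_iQ_i$. Using (2) again,

$$R-L=G\sum_i\alpha_i\big(t_iv_i(z_i)-t_i+z_i\big),$$

and therefore

$$\sum_\omega|R(\omega)-L(\omega)|\le-C\ln Z\le C\Delta/Z.$$

Every $Q_i$ gives $A$ probability $p^A$, so $\sum_\omega R(\omega)(1_A(\omega)-p^A)=0$. As $|1_A-p^A|\le1$, the number $\xi=|L(A)-p^A|$ is at most $C\Delta/Z$. It is also at most one, so $\xi=Z\xi+\Delta\xi\le(C+1)\Delta$. Adding (1) gives the bound $(C+2)\Delta$, which implies the claim.

(b) Since $u$ is not tame, there is a sequence $y_n$ of one of two kinds:

- $y_n\to+\infty$ and $h(y_n)/y_n\to0$;
- $y_n\to-\infty$ and $\ln h(y_n)/y_n\to0$.

Fix $\ell\ne0$ in the domain of $h$, with sign opposite to that of the $y_n$. Let $N=1+\lceil|y_n/\ell|\rceil$ and $\ell_n=-y_n/(N-1)$. Then $\ell_n$ lies between $0$ and $\ell$ and tends to $\ell$. For both kinds of sequence,

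$$h(y_n)/N\to0\quad\text{and}\quad\ln h(y_n)/N\to0, \tag{7}$$

because $0\le\ln h(y_n)\le h(y_n)$ for the first kind and $h(y_n)\le1$ for the second.

Take $N$ agents, states $0,1,\dots,N$, and $A=\{1,\dots,N\}$. Fix $q\in(0,1)$, and put $Q(0)=1-q$ and $Q(j)=q/N$ for $j\in A$. Let

$$z_i(0)=0,\qquad z_i(i)=y_n,\qquad z_i(j)=\ell_n\ \text{ for }j\ne0,i.$$

Proposition 1(b) supplies beliefs for which $Q$ is an equilibrium, so that $p^A=q$. Put

$$a_n=\frac{h(y_n)+(N-1)h(\ell_n)}N,\qquad m_n=h(y_n)^{1/N}h(\ell_n)^{1-1/N}.$$

For those beliefs,

$${\Pr}_i(A)=\frac{qa_n}{1-q+qa_n},\qquad G(A)=\frac{qm_n}{1-q+qm_n},\qquad Z=\frac{1-q+qm_n}{1-q+qa_n}.$$

By (7), both $a_n$ and $m_n$ tend to $h(\ell)\ne1$. Hence $\Delta\to0$, while the odds of $G(A)$ tend to $h(\ell)\,q/(1-q)$.

Choose $q/(1-q)=h(\ell)^{-1/2}$. Then $G(A)\to1-q$, and the error tends to $|1-2q|>0$. If $u'$ takes every positive value, $|\ln h(\ell)|$ can be made arbitrarily large, which brings $|1-2q|$ arbitrarily close to one. □

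In this construction all agents give $A$ the same probability, and it too tends to $1-q$. With a sequence of the first kind, each agent buys a long shot on a different part of $A$, and together they bid up the whole event. With $\gamma<1$, this is the example announced in Section 1. With a sequence of the second kind, each agent sells insurance against a different part of $A$, and the event is underpriced.

### 4.2 MODERATE RISK AVERSION

For moderate agents we obtain a sharper bound, which is also informative about rare events. Let $K=\prod_ik_i^{\alpha_i}$.

**Proposition 5 (The Unnormalized Pool as a Floor)** *(a) Suppose the agents are moderate. For any securities and any beliefs, every equilibrium has $Z\le K\le1$, and every traded event satisfies*

$$\frac{g(A)}K\le p^A\le1-\frac{g(\bar A)}K. \tag{8}$$

*In particular,*

$$g(A)\le p^A\le g(A)+\Delta\qquad\text{and}\qquad|p^A-G(A)|\le\Delta. \tag{9}$$

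*(b) Conversely, suppose that $p^A\ge g(A)$ for all $A$ in every equilibrium of every complete market whose agents all have utility $u$. Then $u$ is moderate.*

**Proof.** (a) Since $\Pr_i=k_iQ_ih_i(z_i)$, the left side of (3) gives

$$1/k_i=E_{Q_i}[h_i(z_i)]\ge1+E_{Q_i}[z_i]=1.$$

So $K\le1$. The right side of (3) gives $Q_i\ge\Pr_i\,e^{-z_i}/k_i$. By (2), in every state,

$$\sum_i\alpha_iQ_i\ \ge\ \prod_iQ_i^{\alpha_i}\ \ge\ \frac gK. \tag{10}$$

The left side is a distribution that gives $A$ probability $p^A$. Summing (10) over $\Omega$, $A$, and $\bar A$ proves $Z\le K$ and (8). Both $p^A$ and $G(A)$ thus lie in $[g(A),g(A)+\Delta]$, which gives (9).

(b) Let $Q$ be a positive distribution, and let $z$ take values in the domain of $h$ with $E_Q[z]=0$. For large $N$, apply Proposition 1(b) with $z_1=z$ and $z_i=-z/(N-1)$ for $i>1$. The hypothesis $g(\omega)\le Q(\omega)$ says that

$$\sum_i\big(\ln h(z_i(\omega))-\ln E_Q[h(z_i)]\big)\le0.$$

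Since $h(0)=h'(0)=1$, letting $N\to\infty$ yields

$$\ln h(z(\omega))-z(\omega)\le\ln E_Q[h(z)]. \tag{11}$$

Fix $y$ in the domain of $h$. For small $\varepsilon$, let $z$ take the values $y$, $-\varepsilon y/(1-\varepsilon)$, and $0$ in three states with probabilities $\varepsilon/2$, $(1-\varepsilon)/2$, and $1/2$. The right side of (11) is $\frac\varepsilon2(h(y)-1-y)+o(\varepsilon)$. As $\varepsilon\to0$, the first state gives $\ln h(y)\le y$ and the third gives $h(y)\ge1+y$. □

In a complete market the $Q_i$ coincide, so the first inequality in (10) is an equality. Under CARA the second is an equality as well. Then $K=Z$, and (8) reduces to $p^A=G(A)$. Pennock and Wellman's formulas are the cases of two and three states.

The floor also has a meaning for forecasting. In a complete market it says that, whichever state occurs, the logarithmic score of the prices is at least the weighted average score of the traders. By part (b), moderate utilities are the only ones that guarantee this.

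**Proposition 6 (Sharpness)** *Take two agents with the same utility, and numbers $g_0,g_1>0$ and $p\in[g_1,1-g_0]$. There is an equilibrium of a market with three securities in which $g(A)=g_1$, $g(\bar A)=g_0$, and $p^A=p$.*

**Proof.** Let the securities be $A$, $A'$, $A''$, and let the states be their eight joint outcomes. Put $\sigma=1$ when $A'$ and $A''$ have the same outcome, and $\sigma=-1$ otherwise. Choose $r_0,r_1\in[0,1)$ with $p\sqrt{1-r_1^2}=g_1$ and $(1-p)\sqrt{1-r_0^2}=g_0$.

Give the agents the beliefs $p(1\pm r_1\sigma)/4$ on $A$ and $(1-p)(1\pm r_0\sigma)/4$ on $\bar A$, with one sign for each agent. Then $g$ has the required values. Both agents give the three events probabilities $p$, $1/2$, $1/2$, so these are equilibrium prices with no trade. □

At $p=1-g_0$ the error is $\Delta(1-g_1/Z)$, which approaches $\Delta$ as $g_1\to0$ with $Z$ fixed. Hence the constant in (9) is best possible at every level of disagreement. For the same reason, the order $\Delta$ in Proposition 4(a) cannot be improved for any utility.

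### 4.3 EXACT AGGREGATION

We next ask when the exact statements of Pennock and Wellman survive. In this subsection the states are the possible joint outcomes of the securities, and there are at least two of them. The points $\phi(\omega)$ are then distinct vertices of a cube, so each is a vertex of their convex hull $\Pi$.

**Proposition 7 (Exactness Requires Completeness)** *If the market is incomplete and $N\ge2$, then for any utilities there are beliefs and an equilibrium with $\mathbf p\ne E_G[\phi]$.*

**Proof.** Choose a nonzero function $d$ on $\Omega$ orthogonal to $S$, and a state $\omega_0$ with $d(\omega_0)\ne0$. Choose numbers $s_i$ with $\sum_i\alpha_is_i=0$ and $\sum_i\alpha_is_i^2=1$. For a positive distribution $P$ and small $\varepsilon$, let $\Pr_i=P+\varepsilon s_id$. Then $\mathbf p=E_P[\phi]$ is an equilibrium with no trade. Expanding the geometric mean gives

$$\sum_\omega g(\omega)(\phi(\omega)-\mathbf p)=-\frac{\varepsilon^2}2\sum_\omega\frac{d(\omega)^2}{P(\omega)}(\phi(\omega)-\mathbf p)+O(\varepsilon^3).$$

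It remains to choose $P$ so that the sum on the right is nonzero. Let $P(\omega_0)\to0$, with $P$ uniform on the other states. Because $\phi(\omega_0)$ is a vertex, $\mathbf p$ stays away from it. The term for $\omega_0$ therefore diverges, while the others remain bounded. □

Pennock and Wellman also showed that CARA agents trading one security act as a single "super-agent". For several securities, remove any redundant ones, so that $\Pi$ has nonempty interior. A *super-agent* is an agent as in Section 2 whose demand equals the group's total demand at every $\mathbf p$ in that interior. We do not require it to have CARA.

**Proposition 8 (Existence of a Super-Agent)** *A group of CARA agents (with $b_i=\infty$) has a super-agent iff $\ln(\Pr_i/\Pr_j)\in S$ for all $i,j$. In that case the CARA agent with belief $G$ and risk tolerance $\sum_i1/c_i$ is one.*

**Proof.** Choose the unit of money so that $1/c_i=\alpha_i$. Call $F\subseteq\Omega$ a *face* if $\phi(F)$ is the vertex set of a nonempty face $\Pi_F$ of $\Pi$. The *mean* of a distribution is its expectation of $\phi$. For $\mathbf p\in\Pi$, let $Q_i^{\mathbf p}$ minimize $\mathrm{KL}(\cdot\,\|\Pr_i)$ among distributions with mean $\mathbf p$.

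We use two standard facts about exponential families on a finite set [Csiszár, 1975; Barndorff-Nielsen, 1978].

- If $\mathbf p$ is in the relative interior of $\Pi_F$, then $Q_i^{\mathbf p}$ is the unique distribution with mean $\mathbf p$ of the form $\Pr_i\,e^f1_F$ with $f\in S$.
- The map $\mathbf p\mapsto Q_i^{\mathbf p}$ is continuous on $\Pi$.

Thus $I(\mathbf p)=\sum_i\alpha_i\mathrm{KL}(Q_i^{\mathbf p}\|\Pr_i)$ is continuous and nonnegative. For $\mathbf p$ in the relative interior of $\Pi_F$, define a function on $F$ by

$$w^{\mathbf p}=\ln g-\sum_i\alpha_i\ln Q_i^{\mathbf p}+I(\mathbf p). \tag{12}$$

This is the sum of the functions $\alpha_i\big(\ln(\Pr_i/Q_i^{\mathbf p})+\mathrm{KL}(Q_i^{\mathbf p}\|\Pr_i)\big)$. Each has the form $\mathbf x\cdot(\phi-\mathbf p)$ on $F$, since it is the restriction of a member of $S$ and has expectation zero under $Q_i^{\mathbf p}$. When $F=\Omega$, Proposition 1 shows that these are the agents' optimal gains. So $w^{\mathbf p}$ is then the gain of the group.

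If all the log ratios lie in $S$, then $Q_i^{\mathbf p}$ does not depend on $i$. By (12) it is proportional to $Ge^{-w^{\mathbf p}}$, and Proposition 1 shows that the stated agent is a super-agent.

Conversely, let $(\Pr_0,u_0)$ be a super-agent.

*Step 1: its first-order condition extends to faces.* Let $\mathbf p$ be in the relative interior of $\Pi_F$, and suppose that $w^{\mathbf p}$ takes values in the domain of $u_0$. We claim that the distribution $R^{\mathbf p}\propto\Pr_0\,u_0'(w^{\mathbf p})$ on $F$ has mean $\mathbf p$.

For $F=\Omega$ this is Proposition 1. In general, take interior points $\mathbf p_n\to\mathbf p$. The means of $R^{\mathbf p_n}$ approach the face $\Pi_F$, so $R^{\mathbf p_n}(F)\to1$. On $F$ we have $w^{\mathbf p_n}\to w^{\mathbf p}$. Hence $R^{\mathbf p_n}\to R^{\mathbf p}$, which proves the claim.

*Step 2: edges determine its belief and the tail of its utility.* Let $\{\omega,\omega'\}$ be a face, and let $\mathbf p=(1-t)\phi(\omega)+t\phi(\omega')$ with $0<t<1$. Then

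$$w^{\mathbf p}(\omega)=-tx,\qquad w^{\mathbf p}(\omega')=(1-t)x,\qquad x=\ln\frac{(1-t)g(\omega')}{t\,g(\omega)}.$$

At the $t$ for which $x=0$, Step 1 gives $\Pr_0(\omega')/\Pr_0(\omega)=g(\omega')/g(\omega)$. The edge graph of $\Pi$ is connected, so $\Pr_0=G$.

Put $\psi(y)=e^yu_0'(y)/u_0'(0)$. For small $t$, Step 1 now reads $\psi((1-t)x)=\psi(-tx)$. As $t\to0$, the first argument tends continuously to infinity and the second tends to zero. Therefore $\psi(y)\to1$ as $y\to\infty$.

*Step 3: induction on faces.* We show by induction on $|F|$ that each $\ln(\Pr_i/\Pr_j)$ agrees on $F$ with a member of $S$. This is trivial if $|F|=1$. Otherwise, choose $A\in W$ that splits $F$ into nonempty faces $F_0=F\setminus A$ and $F_1=F\cap A$. Let $G_0$ and $G_1$ be $G$ conditioned on these sets, and let $\mathbf p_0$ be the mean of $G_0$.

By induction, $\ln(G_0/\Pr_i)$ agrees on $F_0$ with a member of $S$. So $Q_i^{\mathbf p_0}=G_0$ for all $i$. Moreover, the expectation of this log ratio under a distribution on $F_0$ depends only on the mean of that distribution. It follows that for $\mathbf p\in\Pi_{F_0}$,

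$$I(\mathbf p)=\sum_i\alpha_i\mathrm{KL}(Q_i^{\mathbf p}\|G_0)-\ln g(F_0).$$

Thus $\mathbf p_0$ is the unique minimizer of $I$ on $\Pi_{F_0}$.

For $s>0$, let $\mathbf p_s$ minimize $I(\mathbf p)+sp^A$ on $\Pi_F$. Write $t_s$ for its $A$ coordinate and $Q_i^s$ for $Q_i^{\mathbf p_s}$. The tuple $(Q_i^s)$ minimizes $\sum_i\alpha_i\mathrm{KL}(Q_i\|\Pr_i)+sQ_1(A)$ among tuples of distributions on $F$ with a common mean.

Each $Q_i^s$ is positive on $F$. Otherwise, mixing all of them slightly with the uniform distribution on $F$ would lower the objective, since $x\ln x$ has slope $-\infty$ at zero. Perturbing all of them by the same signed measure of total mass zero then shows that $\sum_i\alpha_i\ln(Q_i^s/\Pr_i)+s1_A$ is constant on $F$. Hence

$$w^{\mathbf p_s}=s(1_A-t_s)\quad\text{on }F. \tag{13}$$

Let $s\to\infty$. The inequality $I(\mathbf p_s)+st_s\le I(\mathbf p_0)$ gives $t_s\to0$. Every limit point of $\mathbf p_s$ therefore minimizes $I$ on $\Pi_{F_0}$, so $\mathbf p_s\to\mathbf p_0$. The same inequality then gives $st_s\to0$. Consequently $Q_i^s\to G_0$, and $\psi(w^{\mathbf p_s})\to1$ throughout $F$ by (13) and Step 2.

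Put $H_s=\prod_i(Q_i^s)^{\alpha_i}$, so that $H_s(F)\to1$. By (12), $H_s\propto ge^{-w^{\mathbf p_s}}$, and so $R^{\mathbf p_s}\propto H_s\,\psi(w^{\mathbf p_s})$. Step 1 gives $R^{\mathbf p_s}(F_1)=t_s$ for large $s$. It follows that $H_s(F_1)/t_s\to1$. By (13), $H_s$ is proportional to $g$ on $F_1$, and therefore $H_s/t_s\to G_1$ there.

On $F_1$, the function $H_s/t_s$ is the weighted geometric mean of the distributions $Q_i^s/t_s$. A weighted geometric mean of distributions has total mass one only if they all coincide. Applying this to subsequential limits gives $Q_i^s/t_s\to G_1$ for every $i$.

We have shown that $\ln(Q_i^s/Q_j^s)\to0$ on both $F_0$ and $F_1$. This function differs from $\ln(\Pr_i/\Pr_j)$ by the restriction of a member of $S$. Such restrictions form a closed subspace, which completes the induction. Taking $F=\Omega$ finishes the proof. □

For two securities $A$ and $B$ with all four joint outcomes possible, the condition says that the agents agree on the odds ratio $\Pr(AB)\Pr(\bar A\bar B)/(\Pr(A\bar B)\Pr(\bar AB))$. If any two of them disagree on it, no choice of belief and utility reproduces the group's demand.

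### 4.4 STRATEGIC AGENTS

A floor survives when agents account for their effect on prices, although the weights change. We use the game of Anthropelos and Kardaras [2017]. There are $N\ge2$ CARA agents and one security for each state. Each agent reports a positive belief, and the competitive equilibrium for the reports is carried out. Agents evaluate the outcome with their true beliefs. Nash equilibria exist in this game, but there may be several [Sonntag, 2026].

**Proposition 9 (Strategic Floor)** *Let $\beta_i=\alpha_i(1-\alpha_i)/\sum_j\alpha_j(1-\alpha_j)$. In every Nash equilibrium, the state prices satisfy $Q\ge\prod_i\Pr_i^{\beta_i}$. Hence (9) holds with $g$, $G$, and $\Delta$ computed from the weights $\beta_i$.*

**Proof.** Normalize $1/c_i=\alpha_i$. We first rederive the first-order condition of Anthropelos and Kardaras. Let $P$ be the LogOP of the other agents' reports, with weights $\alpha_j/(1-\alpha_i)$. At prices $Q$, their total gain is $(1-\alpha_i)\ln(P/Q)$ plus a constant. So agent $i$'s gain $w$ satisfies $Q\propto Pe^{w/(1-\alpha_i)}$ and $E_Q[w]=0$. The agent can obtain any such $w$ by reporting a belief proportional to $Qe^{w/\alpha_i}$.

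A best response therefore maximizes $-\sum_\omega\Pr_i\,e^{-w/\alpha_i}$ subject to $\sum_\omega P\,w\,e^{w/(1-\alpha_i)}=0$. Some state has $w\ge0$, so the gradient of the constraint is nonzero. Lagrange's condition gives

$${\Pr}_i=\lambda_i\,Q\,e^{w/\alpha_i}\Big(1+\frac w{1-\alpha_i}\Big).$$

The same state shows that $\lambda_i>0$, so the last factor is positive in every state.

Put $z_i=w/(\alpha_i(1-\alpha_i))$ and $\tilde h_i(z)=e^{(1-\alpha_i)z}(1+\alpha_iz)$. Then $\Pr_i=\lambda_iQ\,\tilde h_i(z_i)$. On $z>-1/\alpha_i$, the function $\tilde h_i$ is convex, is at most $e^z$, and has $\tilde h_i(0)=\tilde h_i'(0)=1$. It therefore satisfies (3). Hence $1/\lambda_i=E_Q[\tilde h_i(z_i)]\ge1$, and $\Pr_i\le Qe^{z_i}$. Market clearing gives $\sum_i\beta_iz_i=0$, so taking the geometric mean with weights $\beta_i$ proves the claim. □

With two strategic agents the weights are equal, however different their risk aversions may be.

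## 5 RELATED WORK

For complete markets, geometric aggregation under CARA goes back to Wilson [1968] and Rubinstein [1974]. Pennock and Wellman [1997] connected it to opinion pools. They later showed that CARA agents who agree on a decomposable independence structure need only the securities of that structure [Pennock and Wellman, 2000]. Abernethy et al. [2014] and Dudík et al. [2017] obtain the LogOP for general securities, assuming CARA and beliefs in an exponential family whose sufficient statistics are the payoffs.

These are the closest results for incomplete markets. Their assumptions imply that $\ln(\Pr_i/\Pr_j)\in S$, and the sufficiency half of Proposition 8 is essentially their calculation. Our contribution there is necessity, even for a super-agent without CARA. Propositions 4 and 5 need neither CARA nor any relation between the beliefs and the securities.

Other utilities have been studied mainly in binary or complete markets. Manski [2006] showed that risk-neutral traders with budgets can set prices far from their mean belief. Gjerstad [2004] and Wolfers and Zitzewitz [2006] found the gap to be small for plausible risk aversions and belief distributions. He and Treich [2017] proved that a common utility always yields the mean belief only if it is logarithmic, and characterized the direction of the bias otherwise. Jouini and Napp [2007] and Storkey et al. [2012] obtain power means whose weights depend on the equilibrium, and Yu et al. [2022] propose approximate weights for sequential trading.

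That small differences in belief are averaged according to risk tolerance is also well understood [Wilson, 1968; Gollier, 2007]. Our bounds differ in holding for all beliefs, with weights known before trade and constants independent of the size and completeness of the market. Proposition 4(b) shows that this uniformity cannot come from a local expansion, since it depends on the tails of utility.

Two ingredients of Proposition 5 have precedents. Gollier and Kimball [2018] show that the convexity of $1/u'$ governs how a new investment opportunity affects saving, through expected marginal utility. That is the idea behind $k_i\le1$, and our converse tests small-probability lotteries in the manner of their diffidence theorem. Liu et al. [2015] use the fact that a mixture dominates a geometric mean to bound importance weights in graphical models. We use the same fact in (10).

West [1984] derived the unnormalized pool from postulates about group indifference. Pennock and Wellman argued that opportunities for trade should supply its missing mass. Proposition 5 relates the two views: with moderate agents, every market awards each traded event at least West's value, and the securities and utilities determine only where the remaining mass $\Delta$ goes.

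## 6 CONCLUSION

Market prices agree with the risk-tolerance-weighted LogOP up to an error of order $\Delta$, uniformly over populations, beliefs, and securities, exactly when utility is tame. The unnormalized pool is a universal floor on prices exactly when utility is moderate, and the error is then at most $\Delta$. The exact forms of aggregation are much more restrictive. Equality for all beliefs requires a complete market, and a CARA group has a super-agent only when the securities span the log ratios of its beliefs.

Several questions remain. We have not optimized the constant in Proposition 4(a), and Proposition 9 covers only complete markets with CARA agents. Also, $\Delta$ measures disagreement over the whole state space, and it can be close to one when there are many events. Proposition 6 rules out a better bound in terms of $\Delta$ alone, but beliefs with a shared graphical structure might admit a bound in terms of the disagreement near the event being priced.
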